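# SHARP LIMITS ON PRESCRIBED PARAMETER CHANGES IN THE EXTENDED CLASS OF CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended class of Dai and Yuan contains the FR and DY methods and depends on a real parameter, which their convergence theorem keeps fixed. We determine how far the theorem survives when the parameter follows a sequence prescribed in advance. The stepsizes satisfy generalized Wolfe conditions with constants $\delta,\sigma_1,\sigma_2$, where $\sigma_2<1-2\delta$. If $V_k$ is the total variation of the sequence up to iteration $k$, then descent and global convergence can be guaranteed only when $\sum_k\exp(-(\sigma_1+\sigma_2)V_k/2)=\infty$. For sequences whose descent property persists under slightly larger tolerances, we give a necessary and sufficient condition. For example, if $\sigma_1+\sigma_2<1$, a prescribed pattern of FR and DY steps is globally convergent exactly when $\sum_k(1-\sigma_1-\sigma_2)^{V_k}=\infty$. All the failures occur on one strongly convex function of two variables, with condition number as close to one as desired. On this function, again for $\sigma_1+\sigma_2<1$, alternating FR and DY steps fails with probability one under independent, identically distributed line search errors of positive variance.

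**Key words:** conjugate gradient, variable parameter, generalized Wolfe conditions, counterexample.

**AMS classifications:** 65K05, 90C30.

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a smooth function $f$ with gradient $g$, and the conjugate gradient iteration

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

$$\beta_k=\frac{\|g_k\|^2}{\lambda_k\|g_{k-1}\|^2+(1-\lambda_k)d_{k-1}^T(g_k-g_{k-1})}. \tag{1.4}$$

Here $g_k=g(x_k)$. The value $\lambda_k=1$ gives a Fletcher–Reeves (FR) step [7], and $\lambda_k=0$ gives a Dai–Yuan (DY) step [2]. The stepsize $\alpha_k>0$ must satisfy

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.5}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{1.6}$$

where, throughout the paper, $0<\delta<\sigma_1<1$ and $0<\sigma_2<1-2\delta$. The last bound ensures that (1.6) implies (1.5) on a strictly convex quadratic.

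Dai and Yuan treated a constant parameter $\lambda_k\equiv\lambda$, first in $[0,1]$ (see [3]) and then on the real line [4]. They proved that

$$\sigma_1-1\le(\sigma_1+\sigma_2)\lambda\le1 \tag{1.7}$$

guarantees descent directions and

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.8}$$

At the end of [4] they suggest changing the parameter during the computation, and leave the analysis open.

We consider sequences $\{\lambda_k\}_{k\ge2}$ fixed in advance, which we call *schedules*. A *descent schedule* is one for which $\beta_k$ is defined and $g_k^Td_k<0$ as long as $g_k\ne0$. This is required for every function satisfying Assumption 2.1 below and all stepsizes satisfying (1.5)–(1.6). A descent schedule is *globally convergent* if (1.8) holds for all such runs that do not terminate. Write

$$\Delta_k=\lambda_{k+1}-\lambda_k,\qquad V_k=\sum_{i=2}^k|\Delta_i|.$$

We prove that every globally convergent schedule satisfies

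$$\sum_{k\ge2}\exp\Big(-\frac{\sigma_1+\sigma_2}{2}V_k\Big)=\infty, \tag{1.9}$$

and that $1/2$ cannot be replaced by a larger absolute constant. In particular, no nonconstant periodic schedule is globally convergent, however small its oscillation and however small the positive tolerances.

For schedules whose descent property persists under slightly larger tolerances, $V_k=o(\log k)$ is sufficient, and we find the exact criterion. We evaluate it in closed form in three cases, including all patterns of FR and DY steps when $\sigma_1+\sigma_2<1$. If such a schedule also satisfies (1.7) strictly at each iteration and the line search errors are independent and identically distributed with positive variance, then $\sum_{i\le k}\Delta_i^2$ takes over the role of $V_k$, up to constant factors.

Sufficient conditions for convergence with a general scalar $\beta_k$ were given by Hu and Storey [9], Gilbert and Nocedal [8], Dai and Yuan [3, 6], and recently by Lucambio Pérez and Prudente [11]. They concern quantities generated during the run, and do not identify the schedules that meet them. Iteration-dependent parameters also occur in [5], where convergence is obtained under additional conditions. On the negative side, the FR method can lose descent when the tolerances are too large [1], and convergence can fail when $|\beta_k|$ may exceed the FR value by a constant factor [8]. In the examples of Section 4, by contrast, every step belongs to a method that converges globally under the same line search.

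Two earlier ideas are used. One is the representation $\beta_k=\phi_k/\phi_{k-1}$ from [3], together with Lemma 2.3 below. The other is Powell's observation [12] that the FR method with exact searches preserves a poor search angle on a circular quadratic.

Section 2 reduces the question to a scalar recurrence. Section 3 proves the general criteria, and Section 4 derives explicit thresholds. Section 5 deals with random errors and random parameters, and Section 6 discusses the scope of the results.

## 2. Preliminaries

We use the hypotheses of [4] on the objective function.

**Assumption 2.1** *The function $f$ is bounded below on $\{x:f(x)\le f(x_1)\}$ and has a Lipschitz continuous gradient on a neighborhood of this set.*

Put

$$I=[-\sigma_2,\sigma_1],\qquad J=\Big(\frac{\sigma_1-1}{\sigma_1+\sigma_2},\ \frac1{\sigma_1+\sigma_2}\Big),\qquad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

The *ratio* $l_k$ measures the line search error. Condition (1.6) says that $l_k\in I$, and $J$ is the interior of the range (1.7).

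Given a schedule and any real sequence $l=\{l_k\}$, define $r_1=1$, $w_1=0$ and

$$w_{k+1}=l_kr_k,\qquad r_{k+1}=r_k+\lambda_{k+1}(w_{k+1}-w_k),\qquad v_k=r_k-w_k. \tag{2.1}$$

For a run of the method, let $\phi_1=\|g_1\|^2$, $\phi_k=\beta_k\phi_{k-1}$, $p_k=d_k/\phi_k$ and $p_0=0$. Then (1.3) becomes

$$p_k=p_{k-1}-g_k/\phi_k. \tag{2.2}$$

**Lemma 2.2** *Let $k\ge2$. Suppose that $d_1,\dots,d_{k-1}$ are descent directions and $g_k\ne0$. Then the denominator in (1.4) equals $\phi_{k-1}v_k$. If $v_k\neq0$, then*

$$r_k=-g_k^Tp_k,\qquad w_k=-g_k^Tp_{k-1},\qquad v_k=\|g_k\|^2/\phi_k, \tag{2.3}$$

*and hence $g_k^Td_k=-(r_k/v_k)\|g_k\|^2$.*

**Proof** The relations (2.3) hold at index 1. If they hold at index $k-1$, then $-g_k^Tp_{k-1}=l_{k-1}r_{k-1}=w_k$. The denominator in (1.4), divided by $\phi_{k-1}$, is

$$\lambda_kv_{k-1}+(1-\lambda_k)(r_{k-1}-w_k)=r_k-w_k=v_k.$$

Thus $\phi_k=\|g_k\|^2/v_k$, and (2.2) gives $-g_k^Tp_k=w_k+v_k=r_k$. □

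The next lemma is due to Dai and Yuan [3]; see also [4, Lemma 2.3]. We include its short proof.

**Lemma 2.3** *Under Assumption 2.1, an infinite run with descent directions and $\sum r_k^2=\infty$ satisfies (1.8).*

**Proof** The vectors $p_k$ and $p_{k-1}$ differ only in their components along $g_k$, so

$$\|p_k\|^2=\|p_{k-1}\|^2+(r_k^2-w_k^2)/\|g_k\|^2. \tag{2.4}$$

If $\|g_k\|\ge\gamma>0$ for all $k$, then $\|p_k\|^2\le\gamma^{-2}\sum_{i\le k}r_i^2$. By the Abel–Dini theorem, $\sum r_k^2/\|p_k\|^2=\infty$. This contradicts the Zoutendijk condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$; see [4, Lemma 2.2]. □

On one particular problem the converse holds, and all ratios in $I$ are available.

**Lemma 2.4** *Let $0<\eta<1$. There exist a point $x_1\in R^2$ and a $C^\infty$ function $F$, whose Hessian has all its eigenvalues in $[1-\eta,1+\eta]$, with the following properties for every schedule and every sequence $l$ in $I$.*

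*(i) If $r_j,v_j>0$ for $j\le k$, there is exactly one choice of $\alpha_1,\dots,\alpha_k$ with ratios $l_1,\dots,l_k$. These stepsizes satisfy (1.5)–(1.6), and $g_{k+1}\ne0$.*

*(ii) If $r_k,v_k>0$ for all $k$, then $\lim\|g_k\|$ exists, and it is positive if and only if $\sum r_k^2<\infty$.*

**Proof** Take $x_1=(1,0)^T$ and $\max\{\sigma_1,\sigma_2\}<R_0<1$. Let $\zeta$ be a $C^\infty$ function of compact support that vanishes on the disc $\|x\|\le R_0$ and has $\nabla\zeta(x_1)=(0,1)^T$. Put

$$F(x)=\tfrac12\|x\|^2+\varepsilon\zeta(x).$$

For small $\varepsilon>0$ the Hessian bound holds, and by strict convexity a ratio determines the stepsize.

We have $g_1=(1,\varepsilon)^T$. The stepsize $\alpha_1=(1+\varepsilon^2)^{-1}-l_1$ gives $x_2^Td_1=l_1g_1^Td_1$. As $\varepsilon\to0$, uniformly for $l_1\in I$,

$$\alpha_1\to1-l_1,\qquad x_2\to(l_1,0)^T,\qquad \frac{F(x_2)-F(x_1)}{\alpha_1g_1^Td_1}\to\frac{1+l_1}2\ge\frac{1-\sigma_2}2>\delta.$$

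Fix $\varepsilon$ so small that $\alpha_1>0$, $\|x_2\|<R_0$ and (1.5) hold for every $l_1\in I$. Then $g_2=x_2$ and the first ratio is $l_1$.

Suppose that $\|x_k\|<R_0$ and that $d_k$ is a descent direction. The stepsize $\alpha_k=-(1-l_k)x_k^Td_k/\|d_k\|^2$ gives

$$\|x_{k+1}\|^2=\|x_k\|^2-(1-l_k^2)r_k^2/\|p_k\|^2. \tag{2.5}$$

So $x_{k+1}$ remains in the open disc, the ratio is $l_k$, and (1.5) holds because $(1+l_k)/2>\delta$.

Now $x_{k+1}-x_k$ is parallel to $p_k$, while $p_{k+1}-p_k$ is parallel to $g_{k+1}=x_{k+1}$. Consequently

$$\det(x_{k+1},p_k)=\det(x_k,p_k)=\det(x_1,p_1)=:\Omega\ne0.$$

Hence $g_{k+1}\ne0$, and (i) follows by induction using Lemma 2.2. For $k\ge2$ we also have $\|x_k\|^2\|p_k\|^2=r_k^2+\Omega^2$. Thus (2.5) reads

$$\|g_{k+1}\|^2=\|g_k\|^2\Big(1-(1-l_k^2)\frac{r_k^2}{r_k^2+\Omega^2}\Big).$$

Since $1-l_k^2$ is bounded away from zero, (ii) follows. □

We call $(F,x_1)$ the *test problem*.

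**Lemma 2.5** *A schedule is a descent schedule if and only if $r_k,v_k>0$ for all $k$ and all sequences $l$ in $I$. It is globally convergent if and only if, in addition, $\sum r_k^2=\infty$ for all these sequences. If either property fails, it fails on the test problem.*

**Proof** Positivity implies descent by Lemma 2.2. Conversely, suppose that descent always holds on the test problem and that positivity is known below index $k$. By Lemmas 2.2 and 2.4(i), the polynomials $r_k,v_k$ have no zero on the cube $I^{k-1}$. Both equal 1 at the origin, so both are positive on the cube. The statement on convergence follows from Lemmas 2.3 and 2.4(ii). □

We speak of a *strict descent schedule* if there is a factor $\kappa>1$ such that $r_k,v_k>0$ for all $k$ and all sequences $l$ in the larger interval $\kappa I$. The next lemma supplies such schedules. With $t_k=w_k/r_k$, recurrence (2.1) takes the form

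$$r_{k+1}=D_kr_k,\qquad t_{k+1}=l_k/D_k,\qquad D_k=1+\lambda_{k+1}(l_k-t_k). \tag{2.6}$$

**Lemma 2.6** *Let $\Lambda\subset J$ be a compact interval. There exist $\kappa>1$ and $\varepsilon_0>0$ with the following property. If all $\lambda_k\in\Lambda$, and $|\lambda_k|\le\varepsilon_0$ whenever $\lambda_k\lambda_{k+1}<0$, then $\{\lambda_k\}$ is a strict descent schedule with factor $\kappa$.*

**Proof** Choose $\kappa>1$ so that $\tau_i=\kappa^2\sigma_i<1$ for $i=1,2$, and $\tau_1-1<(\tau_1+\tau_2)\lambda<1$ on $\Lambda$. Put

$$D=\min_{\lambda\in\Lambda}\big(1-|\lambda|(\tau_1+\tau_2)\big)>0,\qquad\varepsilon_0=D(1-\kappa^{-1})/2.$$

Let $l$ be a sequence in $\kappa I$. We show by induction that $r_k>0$, that $-1/D\le t_k<1$, and that

$$t_k\le\tau_1\ \text{ if }\lambda_{k+1}>0,\qquad t_k\ge-\tau_2\ \text{ if }\lambda_{k+1}<0. \tag{2.7}$$

This is clear for $k=1$. Assume it for $k$ and write $\lambda=\lambda_{k+1}$. Then $D_k\ge1-|\lambda|(\tau_1+\tau_2)\ge D$, so $r_{k+1}>0$ and $|t_{k+1}|\le1/D$. Moreover:

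- If $\lambda\ge0$, then $\tau_1D_k-l_k\ge(\tau_1-l_k)(1-\lambda\tau_1)\ge0$, so $t_{k+1}\le\tau_1$.
- If $\lambda<0$, then $\tau_2D_k+l_k\ge(\tau_2+l_k)(1+\lambda\tau_2)\ge0$ and $D_k>\tau_1$, so $-\tau_2\le t_{k+1}<1$.
- If $|\lambda|\le\varepsilon_0$, then $D_k\ge1-2\varepsilon_0/D=1/\kappa$, so $-\tau_2\le t_{k+1}\le\tau_1$.

These statements give $t_{k+1}<1$ and (2.7) at index $k+1$. Finally, $v_k=r_k(1-t_k)>0$. □

In particular, every schedule in $[0,1]$ is a strict descent schedule when $\sigma_1+\sigma_2<1$. Some restriction on sign changes is needed. For $\sigma_1=\sigma_2=0.5$, the values $\lambda_2=-0.4$ and $\lambda_3=0.9$ lie in $J$. Yet the ratios $l_1=0.5$, $l_2=-0.5$ give $r_3=-0.01$ and $v_3=0.39$, so $d_3$ points uphill.

Now set $u_k=r_k-\lambda_{k+1}w_k$. This is the value of $r_{k+1}$ when $l_k=0$, so it is positive for a descent schedule. By (2.1), for every real $\mu$ and $k\ge2$,

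$$r_k-\mu w_k=u_{k-1}-(\mu-\lambda_k)l_{k-1}r_{k-1}. \tag{2.8}$$

In particular,

$$u_1=1,\qquad u_k=u_{k-1}-\Delta_kw_k. \tag{2.9}$$

We write $a\asymp b$ when $a/b$ lies between two positive constants independent of $k$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2.7** *Consider a strict descent schedule with factor $\kappa$. For $k\ge2$, let $M_k$ be the set of $\mu$ such that $r_k-\mu w_k\ge0$ for all sequences in $\kappa I$. Then, for every $\mu\in M_k$ and every sequence $l$ in $I$,*

$$r_k-\mu w_k\asymp r_k\asymp u_{k-1}\asymp u_k\asymp r_{k+1},\qquad|w_k|\le Cr_k.$$

*The constants depend only on $\kappa,\sigma_1,\sigma_2$.*

**Proof** Fix $l_1,\dots,l_{k-2}$. By (2.8), $r_k-\mu w_k=u_{k-1}-Bl_{k-1}$, where $u_{k-1}$ and $B$ do not depend on $l_{k-1}$. Since this is nonnegative on $\kappa I$, we have $-u_{k-1}/\sigma_2\le\kappa B\le u_{k-1}/\sigma_1$. Hence, for $l_{k-1}\in I$,

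$$(1-\kappa^{-1})u_{k-1}\le r_k-\mu w_k\le\Big(1+\frac{\max\{\sigma_1,\sigma_2\}}{\min\{\sigma_1,\sigma_2\}}\Big)u_{k-1}.$$

The set $M_k$ contains $0$, $1$ and $\lambda_{k+1}$, so these bounds apply to $r_k$, $v_k$ and $u_k$. Since $w_k=r_k-v_k$, all the assertions follow. □

## 3. Convergence properties

By Lemma 2.5, we must find how small the line search can make $r_k$ and $v_k$. This problem can be solved exactly by dynamic programming. Let

$$\omega(t)=\max_{s\in I}st=\max\{\sigma_1t,-\sigma_2t\}.$$

Given $N\ge2$ and a terminal value $\mu_N$, compute

$$q_k=1-\omega(\mu_k-\lambda_k),\qquad\mu_{k-1}=\lambda_k/q_k,\qquad k=N,N-1,\dots,2, \tag{3.1}$$

stopping if some $q_k\le0$. With $e_k=\mu_k-\lambda_k$, identity (2.8) gives

$$r_k-\mu_kw_k=q_k(r_{k-1}-\mu_{k-1}w_{k-1})+[\omega(e_k)-l_{k-1}e_k]\,r_{k-1}. \tag{3.2}$$

The bracket is nonnegative for $l_{k-1}\in I$. It vanishes for

$$l_{k-1}=\sigma_1\ \text{ if }e_k\ge0,\qquad l_{k-1}=-\sigma_2\ \text{ if }e_k<0. \tag{3.3}$$

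This choice does not depend on the earlier ratios.

**Theorem 3.1** *A schedule is a descent schedule if and only if all the numbers $q_k$ in (3.1) are positive, for every $N\ge2$ and for both $\mu_N=0$ and $\mu_N=1$. In that case the least value of $r_N$ over all sequences in $I$ is*

$$m_N=q_2q_3\cdots q_N,\quad\text{computed from }\mu_N=0. \tag{3.4}$$

**Proof** Suppose that all the $q_k$ are positive, and assume inductively that $r_j>0$ for $j<N$. Repeated use of (3.2) gives

$$r_k-\mu_kw_k\ge q_2\cdots q_k\qquad(2\le k\le N), \tag{3.5}$$

with equality for the ratios (3.3). Taking $k=N$ and $\mu_N=0,1$ proves that $r_N,v_N>0$. It also proves (3.4).

Conversely, consider a descent schedule, and suppose that $q_N,\dots,q_{k+1}$ are positive. Take $l_j=0$ for $j<k-1$ and use (3.3) from then on. By (2.8), $r_k-\mu_kw_k=q_k$. Then (3.2) gives $q_k\cdots q_N=r_N-\mu_Nw_N>0$, so $q_k>0$. □

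The minimizing ratios depend on $N$. The main step in the next theorem is to find one sequence of ratios that is nearly minimizing for all $N$ at once.

**Theorem 3.2** *A strict descent schedule is globally convergent if and only if*

$$\sum_{N\ge2}m_N^2=\infty. \tag{3.6}$$

*If the series converges, there are stepsizes satisfying (1.5)–(1.6) on the test problem for which $\lim\|g_k\|>0$.*

**Proof** Since $r_N\ge m_N$, sufficiency follows from Lemma 2.5.

For necessity, fix $N$, run (3.1) from $\mu_N=0$, and let $l^{(N)}$ be the ratios (3.3). We claim that $\mu_k\in M_k$ for $2\le k\le N$. Indeed, take arbitrary $l_1,\dots,l_{k-1}\in\kappa I$ and continue with the ratios of $l^{(N)}$. By (3.2) and strict descent,

$$q_{k+1}\cdots q_N\,(r_k-\mu_kw_k)=r_N>0,$$

which proves the claim.

Lemma 2.7 now gives $r_k-\mu_kw_k\asymp r_k$, uniformly in $N$, in $k\le N$ and in the sequence $l$ in $I$. By (3.5), $l^{(N)}$ minimizes $r_k-\mu_kw_k$ for every $k\le N$. Comparing it with a sequence that minimizes $r_k$, we obtain

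$$r_k(l^{(N)})\le Cm_k\qquad(2\le k\le N),$$

with $C$ independent of $k$ and $N$.

A subsequence of $\{l^{(N)}\}$ converges in each coordinate. Its limit satisfies $r_k\le Cm_k$ for all $k\ge2$. If (3.6) fails, Lemma 2.4(ii) applied to this limit gives $\lim\|g_k\|>0$. □

We next relate convergence to total variation. Part (i) applies to arbitrary real schedules.

**Theorem 3.3** *(i) Every globally convergent schedule satisfies (1.9). In particular,*

$$\liminf_{k\to\infty}\frac{V_k}{\log k}\le\frac2{\sigma_1+\sigma_2}.$$

*(ii) For each $\kappa>1$ there is $C=C(\kappa,\sigma_1,\sigma_2)$ such that a strict descent schedule with factor $\kappa$ is globally convergent whenever $\sum e^{-CV_k}=\infty$. This holds if $V_k=o(\log k)$.*

**Proof** (i) With $l_1=\dots=l_{k-2}=0$ we have $r_k=1+\lambda_kl_{k-1}$. Descent therefore forces $-1/\sigma_1<\lambda_k<1/\sigma_2$, so the schedule is bounded. Put $a_i=\omega(\Delta_i)$. Since $2\omega(t)=(\sigma_1+\sigma_2)|t|+(\sigma_1-\sigma_2)t$,

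$$\sum_{i=2}^ka_i=\frac{\sigma_1+\sigma_2}2V_k+O(1). \tag{3.7}$$

Among the subsets of $\{2,\dots,N\}$ with no two consecutive elements, let $S_N$ maximize $\sum_{i\in S_N}a_i$. For $k\le N$,

$$\sum_{i\in S_N,\ i\le k}a_i\ge\frac12\sum_{i=2}^{k-1}a_i. \tag{3.8}$$

Otherwise we could improve $S_N$ by replacing its elements up to $k$ with either the even or the odd elements of $\{2,\dots,k-1\}$. A diagonal argument gives a set $S\subset\{2,3,\dots\}$, with no two consecutive elements, that satisfies (3.8) for every $k$.

Take $l_{i-1}=0$ for $i\notin S$. For $i\in S$, choose $l_{i-1}\in I$ with $l_{i-1}\Delta_i=a_i$. In the latter case $w_{i-1}=0$, so $r_{i-1}=u_{i-1}$. Thus $w_i=l_{i-1}u_{i-1}$ for every $i\ge2$, and (2.9) gives

$$u_k=\prod_{i\in S,\ i\le k}(1-a_i).$$

All the factors are positive because all the $u_k$ are. Also $r_k=u_{k-1}+\lambda_kw_k\le Cu_{k-1}$. From (3.7) and (3.8) we conclude that

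$$r_k^2\le C\exp\Big(-\frac{\sigma_1+\sigma_2}2V_k\Big).$$

Lemma 2.5 now yields (1.9).

(ii) By (2.9) and Lemma 2.7, $u_{k-1}\le(1+C|\Delta_k|)u_k$. Hence $r_k\ge cu_k\ge ce^{-CV_k}$ for every sequence in $I$, and Lemma 2.5 applies. □

## 4. Explicit thresholds

For a pattern of FR and DY steps, $V_k$ counts the switches, and this count alone decides convergence.

**Theorem 4.1** *Suppose that $\sigma_1+\sigma_2<1$ and that all $\lambda_k\in\{0,1\}$. The schedule is globally convergent if and only if*

$$\sum_{k\ge2}(1-\sigma_1-\sigma_2)^{V_k}=\infty.$$

**Proof** Write $\vartheta=1-\sigma_1-\sigma_2$. Lemma 2.6 gives strict descent, so $r_k\asymp u_k$. The first case in the proof of that lemma, with $\sigma_i$ in place of $\tau_i$, shows that $t_k\le\sigma_1$ and $D_k\ge\vartheta$ for ratios in $I$. Hence $t_k\ge-\sigma_2/\vartheta$. Moreover,

$$\frac{u_k}{u_{k-1}}=\frac{1-\lambda_{k+1}t_k}{1-\lambda_kt_k}.$$

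This quotient equals 1 when there is no switch. It is at least $1-\sigma_1$ at a switch from 0 to 1, and at least $\vartheta/(1-\sigma_1)$ at a switch from 1 to 0. The two kinds of switch alternate, so $u_k^2\ge c\vartheta^{V_k}$.

Now choose $l_{k-1}=-\sigma_2$ when $(\lambda_k,\lambda_{k+1})=(1,0)$, and $l_{k-1}=\sigma_1$ otherwise. By (2.6), each DY step gives $t_k=\sigma_1$. The following FR steps preserve this value, except that the last one before a switch gives $t_k=-\sigma_2/\vartheta$. The bounds above are therefore attained at every switch except possibly the first. Thus $r_k^2\asymp\vartheta^{V_k}$, and Lemma 2.5 completes the proof. □

For instance, let $\sigma_1=\sigma_2=0.1$ and $\rho>1$, and let the $j$th switch occur at iteration $\lfloor\rho^j\rfloor$ for large $j$. The schedule is globally convergent exactly when $\rho\ge5/4$.

When the changes of the parameter are small, it is enough to solve (3.1) approximately.

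**Lemma 4.2** *Consider a strict descent schedule and real numbers $e_k$ such that*

$$\sum_ke_k^2<\infty,\qquad\sum_k|e_k-\Delta_k-\lambda_k\omega(e_{k+1})|<\infty. \tag{4.1}$$

*The schedule is globally convergent if and only if $\sum_k\exp\big(-2\sum_{i=2}^k\omega(e_i)\big)=\infty$.*

**Proof** Put $z_k=r_k-(\lambda_k+e_k)w_k=u_{k-1}-e_kw_k$. Since $e_k\to0$, Lemma 2.7 gives $z_k\asymp r_k$ for large $k$. By (2.8),

$$z_{k+1}=(1-\omega(e_{k+1}))z_k+\rho_kw_k+[\omega(e_{k+1})-l_ke_{k+1}]\,r_k,$$

where $\rho_k=e_k-\Delta_k-(\lambda_k+e_k)\omega(e_{k+1})$. By (4.1), $\sum|\rho_k|<\infty$.

For every sequence in $I$ and all large $k$, it follows that

$$z_{k+1}/z_k\ge1-\omega(e_{k+1})-C|\rho_k|.$$

For the ratios (3.3) we also have

$$z_{k+1}/z_k\le1-\omega(e_{k+1})+C|\rho_k|.$$

The logarithm of each bound differs from $-\omega(e_{k+1})$ by an absolutely summable sequence. Hence $r_k$ is always at least a positive multiple of $\exp(-\sum_{i\le k}\omega(e_i))$, and it has exactly this order for (3.3). Lemma 2.5 gives the result. □

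For smoothly varying schedules, the decisive quantity is the total variation of $h(\lambda_k)$, where

$$h(\lambda)=\log\frac{1+\sigma_2\lambda}{1-\sigma_1\lambda}.$$

Both $1+\sigma_2\lambda$ and $1-\sigma_1\lambda$ are positive on the closure of $J$.

**Theorem 4.3** *Consider a strict descent schedule in $J$ with $\sum|\Delta_{k+1}-\Delta_k|<\infty$. It is globally convergent if and only if*

$$\sum_{k\ge2}e^{-H_k}=\infty,\qquad\text{where }H_k=\sum_{i=2}^k|h(\lambda_{i+1})-h(\lambda_i)|.$$

**Proof** Summation by parts gives

$$\sum_{k=2}^N\Delta_k^2=\Delta_N\lambda_{N+1}-\Delta_2\lambda_2-\sum_{k=3}^N\lambda_k(\Delta_k-\Delta_{k-1}),$$

so $\sum\Delta_k^2<\infty$. Define

$$e_k=\frac{\max\{\Delta_k,0\}}{1-\sigma_1\lambda_k}+\frac{\min\{\Delta_k,0\}}{1+\sigma_2\lambda_k}.$$

Then $e_k=\Delta_k+\lambda_k\omega(e_k)$ and $|e_{k+1}-e_k|\le C(|\Delta_{k+1}-\Delta_k|+\Delta_k^2)$. Thus (4.1) holds.

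With $\tilde h(\lambda)=-\log[(1-\sigma_1\lambda)(1+\sigma_2\lambda)]$, we have

$$2\omega(e_k)=h'(\lambda_k)|\Delta_k|+\tilde h'(\lambda_k)\Delta_k=|h(\lambda_{k+1})-h(\lambda_k)|+\tilde h(\lambda_{k+1})-\tilde h(\lambda_k)+O(\Delta_k^2).$$

Therefore $2\sum_{i\le k}\omega(e_i)=H_k+O(1)$, and Lemma 4.2 applies. □

As an example, let $[a,b]\subset J$ with $0\le a<b$, let $\gamma>0$, and take

$$\lambda_k=a+(b-a)\sin^2(\gamma\log k).$$

Lemma 2.6 applies, the second differences are $O(k^{-2})$, and

$$V_k=\frac{2\gamma}\pi(b-a)\log k+O(1),\qquad H_k=\frac{2\gamma}\pi\big(h(b)-h(a)\big)\log k+O(1).$$

So the schedule is globally convergent exactly when $\gamma\,(h(b)-h(a))\le\pi/2$.

This example also shows that the constant in (1.9) is best possible. At the critical value of $\gamma$, the mean value theorem gives

$$\frac{(\sigma_1+\sigma_2)V_k}{\log k}\to(1-\sigma_1\lambda^*)(1+\sigma_2\lambda^*)$$

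for some $\lambda^*\in(a,b)$. The limit is arbitrarily close to 2 when $\sigma_1/\sigma_2$ is small and $[a,b]$ is near the right end of $J$. Hence no number larger than $1/2$ can be used in (1.9) for all choices of the line search constants.

Even a sequence $\lambda_k$ that tends to a point of $J$ may fail.

**Theorem 4.4** *Let $\lambda\in J$, $a>0$ and $\lambda_k=\lambda+(-1)^ka/(k+k_0)$, where $k_0$ is large enough for Lemma 2.6 to apply. The schedule is globally convergent if and only if*

$$2a(\sigma_1+\sigma_2)\le1+\sigma_1\sigma_2\lambda^2.$$

**Proof** Put $\Gamma=1+\sigma_1\sigma_2\lambda^2$ and

$$e_k=\frac{2a(1+\sigma_2\lambda)}{\Gamma k}\quad(k\text{ odd}),\qquad e_k=-\frac{2a(1-\sigma_1\lambda)}{\Gamma k}\quad(k\text{ even}).$$

Both $\Delta_k$ and $e_k-\lambda_k\omega(e_{k+1})$ equal $(-1)^{k+1}2a/k+O(k^{-2})$, so (4.1) holds. Furthermore,

$$2\sum_{i=2}^k\omega(e_i)=\frac{2a(\sigma_1+\sigma_2)}\Gamma\log k+O(1).$$

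The assertion follows from Lemma 4.2. □

## 5. Random errors and random parameters

The ratios used so far were chosen with knowledge of the whole schedule. We now show that failure does not require this knowledge. The mechanism is the decay of a product of random factors with mean one, familiar from Kakutani's theorem [10].

**Lemma 5.1** *Let $X_k>0$ be adapted to a filtration $\{\mathcal F_k\}$, with $X_{k+1}=(1+\xi_k)X_k$. Suppose that $E(\xi_k|\mathcal F_k)=0$ and $K^{-1}\le1+\xi_k\le K$ for a constant $K$. Put $A_k=\sum_{i<k}E(\xi_i^2|\mathcal F_i)$. There are $c,C>0$, depending only on $K$, such that almost surely*

$$-CA_k-O(1)\le\log X_k\le-cA_k+O(1),$$

*where the $O(1)$ terms may be random.*

**Proof** On the given range, $\xi-\log(1+\xi)$ lies between two positive multiples of $\xi^2$. Hence the sum of the conditional means of $\log(1+\xi_i)$, $i<k$, lies between two negative multiples of $A_k$. The remaining martingale $Z_k$ has predictable quadratic variation $\langle Z\rangle_k\le CA_k$. A square integrable martingale converges almost surely where $\langle Z\rangle_\infty<\infty$, and is almost surely $o(\langle Z\rangle_k)$ elsewhere [13, Sections 12.13–12.14]. This proves both bounds. □

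**Theorem 5.2** *Consider a strict descent schedule in $J$, and put $W_k=\sum_{i=2}^k\Delta_i^2$. Let the ratios $l_k$ be independent and identically distributed in $I$, with positive variance. There are constants $c,C>0$ such that the following statements hold with probability one.*

*(i) If $\sum e^{-CW_k}=\infty$, then every infinite run with these ratios that satisfies Assumption 2.1 and (1.5) also satisfies (1.8).*

*(ii) If $\sum e^{-cW_k}<\infty$, then $\lim\|g_k\|>0$ on the test problem.*

**Proof** Let $\bar l$ be the mean of $l_k$. Since $\lambda_k\in J$,

$$|\bar l\lambda_k|\le\theta:=\max\{\sigma_1,\sigma_2\}/(\sigma_1+\sigma_2)<1.$$

Thus $\nu_k=\lambda_{k+1}+\bar l\lambda_{k+1}\lambda_{k+2}+\bar l^{\,2}\lambda_{k+1}\lambda_{k+2}\lambda_{k+3}+\cdots$ is a bounded sequence. With $b_k=1+\bar l\nu_k$, it satisfies $\nu_k=\lambda_{k+1}b_{k+1}$. Define

$$Y_k=w_k-\bar lr_k,\qquad X_k=r_k-\nu_kY_k=b_kr_k-\nu_kw_k,\qquad s_k=\nu_k-\nu_{k+1}.$$

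From (2.1),

$$w_{k+1}-w_k=(l_k-\bar l)r_k-Y_k,\qquad Y_{k+1}=(l_k-\bar l)r_k-\bar l\lambda_{k+1}(w_{k+1}-w_k),$$

and therefore

$$X_{k+1}=X_k+s_k(l_k-\bar l)r_k. \tag{5.1}$$

We first show that $X_k\asymp r_k$ for $k\ge2$. Take any $l_1,\dots,l_{k-1}\in\kappa I$ and set $l_j=\bar l$ for $j\ge k$. Then $X_j=X_k$ for $j\geq k$ and $Y_j\to0$, so $X_k=\lim_jr_j\ge0$.

In particular, taking $l_1=\dots=l_{k-2}=0$ shows that $b_k+(b_k\lambda_k-\nu_k)l_{k-1}\ge0$ for all $l_{k-1}\in I$. Hence $|\nu_k|\le Cb_k$. Since $b_k-\bar l\nu_k=1$, we get $b_k\asymp1$. It follows that $\nu_k/b_k\in M_k$, and Lemma 2.7 gives $X_k\asymp r_k$, uniformly over sequences in $I$.

By (5.1), Lemma 5.1 now applies with $\mathcal F_k$ generated by $l_1,\dots,l_{k-1}$, and $1+A_k\asymp1+\sum_{i<k}s_i^2$. Finally,

$$s_k-\bar l\lambda_{k+2}s_{k+1}=-b_{k+1}\Delta_{k+1}.$$

Since $\theta<1$ and $s_k$ is bounded, the triangle inequality for the Euclidean norm gives $1+\sum_{i<k}s_i^2\asymp1+W_k$. Thus, almost surely,

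$$-CW_k-O(1)\le\log r_k^2\le-cW_k+O(1).$$

Lemmas 2.3 and 2.4(ii) give (i) and (ii). □

If $\sigma_1+\sigma_2<1$, every nonconstant periodic schedule in $[0,1]$ therefore fails almost surely on the test problem. This includes the alternation of FR and DY steps.

The random and worst-case thresholds differ. Take $\lambda_k=\lambda+(-1)^k(k+k_0)^{-s}$, with $\lambda\in J$, $s>0$ and $k_0$ large. By Theorem 3.3, the schedule is globally convergent for $s>1$ and is not for $s<1$. Under random errors, it converges almost surely for $s>1/2$, and fails almost surely on the test problem for $s<1/2$.

Randomizing the parameter has a similar effect, even when the line search is deterministic.

**Theorem 5.3** *Let $\Lambda\subset J$ be a compact interval that does not contain 0 in its interior. Let the $\lambda_k$ be independent and identically distributed in $\Lambda$, with positive variance. On the test problem, use any line search satisfying (1.5)–(1.6) for which $\lambda_{k+1}$ is independent of $(\lambda_2,\dots,\lambda_k,l_1,\dots,l_k)$. Then $\lim\|g_k\|>0$ almost surely on the event*

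$$\frac1{\log k}\sum_{i\le k}(l_{i+1}-l_i)^2\to\infty. \tag{5.2}$$

**Proof** By Lemma 2.6, all schedules in $\Lambda$ are strict descent schedules with a common factor. The mean $\bar\lambda$ lies in $\Lambda$, so it could be used in place of $\lambda_{k+1}$. Hence $\bar\lambda\in M_k$, and $X_k:=r_k-\bar\lambda w_k\asymp r_k$ with deterministic constants. By (2.1),

$$X_{k+1}-X_k=(\lambda_{k+1}-\bar\lambda)(l_k-t_k)r_k.$$

Lemma 5.1 applies with $\mathcal F_k$ generated by $\lambda_2,\dots,\lambda_k,l_1,\dots,l_k$, and $A_k\ge c\sum_{2\le i<k}(l_i-t_i)^2$.

By (2.6), $l_i-t_{i+1}=\lambda_{i+1}t_{i+1}(l_i-t_i)$. Since the $t_i$ are bounded,

$$|l_{i+1}-l_i|\le|l_{i+1}-t_{i+1}|+C|l_i-t_i|.$$

So (5.2) implies $A_k/\log k\to\infty$, and then $\sum r_k^2<\infty$ almost surely on this event. Lemma 2.4(ii) completes the proof. □

## 6. Some discussions

The theorem of [4] extends to strict descent schedules with $V_k=o(\log k)$, and to no schedule with $V_k/\log k\to\infty$. For strict descent schedules between these regimes, Theorem 3.2 decides each case. Assuming strong convexity, infinite differentiability and a condition number below any fixed bound greater than one does not enlarge the set of globally convergent schedules, because the test problem has all these properties.

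The symmetry of the test problem is convenient, but the same stagnation can occur on any strongly convex function once a sufficiently poor direction appears.

**Proposition 6.1** *Let $f$ be strongly convex with modulus $c_0$, and let its gradient be $L$-Lipschitz. Consider an infinite run of a descent schedule. Suppose that, for some $j$, the angle $\theta_j$ between $d_j$ and $-g_j$ satisfies*

$$\cos^2\theta_j\sum_{i\ge j}(r_i/r_j)^2<\frac{c_0}{6L}.$$

*Then $\inf_k\|g_k\|>0$.*

**Proof** Put $E_k=f(x_k)-\min f$ and $G_k=E_k\|p_k\|^2$. We have $2c_0E_k\le\|g_k\|^2\le2LE_k$. Strong convexity and (1.6) give $c_0\alpha_k\|d_k\|^2\le-2g_k^Td_k$. Hence

$$E_k-E_{k+1}\le-\alpha_kg_k^Td_k\le\frac{2r_k^2}{c_0\|p_k\|^2}. \tag{6.1}$$

By (2.4), $E_{k+1}(\|p_k\|^2-\|p_{k+1}\|^2)\le r_k^2/(2c_0)$. Together with (6.1), this gives $G_{k+1}\ge G_k-3r_k^2/c_0$. On the other hand,

$$G_j\ge\frac{r_j^2}{2L\cos^2\theta_j}>\frac3{c_0}\sum_{i\ge j}r_i^2,$$

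so $\inf_kG_k>0$. Now (6.1) shows that $\sum(1-E_{k+1}/E_k)<\infty$. Therefore $\lim E_k>0$, and the gradients stay away from zero. □

The results have three limitations. First, the test problem requires $\sigma_2<1-2\delta$, and we have not treated larger values of $\sigma_2$. Second, the necessity of (3.6) is proved only for strict descent schedules, although (1.9) needs no such hypothesis.

Third, we have studied parameters fixed in advance or drawn independently of the past. Dai and Yuan [4] report encouraging experiments with a rule that computes $\lambda_k$ from $l_{k-1}$. Each run of such a rule is also a run of the schedule it produces, so our sufficient conditions can be applied to that schedule. Our necessary conditions do not apply, because changing the ratios then changes the parameters. Theorem 3.3 does show that any rule whose variation grows faster than logarithmically, and which guarantees descent and convergence, must use information from the run.
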